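\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of the Worst-Case Cantelli Violation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Tangri and Calliess, which bounds
the constraint violation after one update of \emph{Canary}, their method for
Value-at-Risk (VaR) constrained reinforcement learning. The Cantelli constraint
is concave in the first two moments of the cost return. Its tangent at the
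moments predicted by the update is an ordinary expected cost, and the
trust-region surrogate of that cost is exactly the quantity Canary constrains.
The theorem therefore reduces to a bound for a single cost, which we prove from
the Bellman equation and Pinsker's inequality. The argument keeps the original
hypotheses and constants, and also bounds the violation probability of the
updated policy.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\emph{Reinforcement Learning (RL)} agents that learn in a hazardous environment
need guarantees for the policies they pass through during training. For a
constraint on expected cost, \emph{Constrained Policy Optimization (CPO)}
supplies one: an update inside a trust region of radius $\delta$ overshoots the
cost limit by at most a multiple of $\sqrt{\delta}$ \citep{cpo}.

When rare failures matter most, one instead imposes a \emph{Value-at-Risk (VaR)}
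constraint, which caps the probability of exceeding the limit. The \emph{Canary}
method of \citet{canary} enforces it through Cantelli's inequality, and their
main theorem (Theorem~4.1 of that paper) carries the CPO guarantee over to the
resulting condition on the mean and variance.

The obstacle is the squared mean inside the variance, which is not an expected
sum of per-step costs. The original proof, the only one we know of, imports the
CPO bound for the two linear terms of the constraint. It then estimates the
square separately, by comparing the state distributions of the old and new
policies. We show that this estimate is unnecessary. The square enters with a
minus sign, so it can be replaced by a tangent line, and at the right tangent
point the replacement leaves the surrogate constraint unchanged.

Our contributions are:
\begin{itemize}[nosep]
\item We reduce the Cantelli constraint to a single per-step cost, the
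\emph{tangent cost} (Section~\ref{sec:tangent}).
\item We deduce the full violation theorem, on general state and action spaces,
without importing any result from trust-region theory
(Section~\ref{sec:bounds}).
\item We use the same cost to bound the violation probability after an update
(Section~\ref{sec:probability}).
\end{itemize}

\section{Related Work}

\paragraph{Trust region methods.}
Bounds on the error of a surrogate return go back to \citet{kakade} and
\citet{trpo}. The version with an averaged divergence, our
Lemma~\ref{lem:surrogate}, is due to \citet{cpo}, who prove it by perturbing the
discounted state distribution. \citet[Lemma~5]{tomczak} express the error exactly
through the difference of two action-value functions, and note that earlier
bounds follow. Our proof of the lemma passes through their identity. We claim no
novelty for the lemma, and prove it so that the whole argument can be checked
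here.

\paragraph{Mean-variance optimization.}
Linearizing a squared mean is an established device. It appears as the
\emph{pseudo mean} of \citet{xia} and \citet{xia-yu}, and as Fenchel duality in
\citet{liu} and \citet{mvpi}. Closest to our use of it, \citet{bisi} obtain a
trust-region bound for the variance of the per-step reward by discarding a square
of favorable sign. Their step amounts to taking the tangent at the mean of the
current policy. We take it at the surrogate mean of the new policy, which is what
makes it fit the Canary update (Remark~\ref{rem:point}).

\paragraph{Tail risk constraints.}
\citet{trc} substitute surrogate moments into a Gaussian formula for Conditional
Value-at-Risk, and bound the error by the largest total variation distance over
states. \citet{canary} avoid the Gaussian assumption and use an averaged
divergence, making the second moment Markovian through state augmentation
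\citep{xu-mannor,saute}. The constraint, augmented cost and update rule below are
theirs.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Constrained Markov Decision Process}

Consider a \emph{Constrained Markov Decision Process} \citep{cmdp} with standard
Borel state and action spaces. A trajectory $\tau$ starts from a fixed initial
distribution and has states $s_t$, actions $a_t$ and costs $c_t$ for $t\ge0$.
Costs may be random and of either sign. As in \citet{canary}, they are almost
surely bounded, $|c_t|\le c_{\max}$. Rewards play no part in the theorem, so we
write $\gamma\in[0,1)$ for the cost discount factor, denoted $\gamma_c$ there.
The \emph{cost return} and its first two moments under a policy $\pi$ are
\[
    C(\tau)=\sum_{t\ge0}\gamma^t c_t,\qquad
    \mu(\pi)=\E_{\tau\sim\pi}[C(\tau)],\qquad
    \tilde\mu(\pi)=\E_{\tau\sim\pi}[C(\tau)^2].
\]

With $y_t=\sum_{j<t}\gamma^jc_j$, define the \emph{augmented state}
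$x_t=(s_t,y_t,\gamma^t)$ and the \emph{augmented cost}
$\tilde c_t=\gamma^tc_t^2+2y_tc_t$. The augmented state evolves as a
time-homogeneous controlled Markov chain, and $\tilde c_t$ is bounded because
$|y_t|\le c_{\max}/(1-\gamma)$. Since $\gamma^t\tilde c_t=y_{t+1}^2-y_t^2$, we
have $\sum_t\gamma^t\tilde c_t=C(\tau)^2$. Below, $x$ ranges over the augmented
states that can occur and $x'$ denotes the next such state. Policies may depend
on all of $x$ or on $s$ alone.

\subsection{Trust-Region Surrogates}

Fix the current policy $\pi_k$, and let
$d=(1-\gamma)\sum_t\gamma^t\,\Prob(x_t\in\cdot\mid\pi_k)$ be its \emph{discounted
state distribution}. The \emph{trust region} consists of the policies $\pi$ with
\begin{equation}
\label{eq:trust}
    \bar D_{KL}(\pi,\pi_k)
    :=\E_{x\sim d}\big[D_{KL}\big(\pi(\cdot\mid x)\,\|\,\pi_k(\cdot\mid x)\big)\big]
    \le\delta .
\end{equation}

A \emph{per-step cost} is a bounded measurable function $h_t=h(x_t,a_t,c_t)$;
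both $c$ and $\tilde c$ are examples. Let $V^h_\pi(x)$ be its expected discounted
sum when $\pi$ is run from $x$, and let $\mu_h(\pi)=\E[V^h_\pi(x_0)]$. The
\emph{expected advantage} of $\pi$ over $\pi_k$, its largest magnitude, and the
\emph{surrogate} for $\mu_h$ are
\begin{gather}
    \label{eq:advantage}
    \bar A^h_\pi(x)=\E_{a\sim\pi}\big[h+\gamma V^h_{\pi_k}(x')\mid x\big]-V^h_{\pi_k}(x),
    \qquad
    \alpha^h_\pi=\sup_x|\bar A^h_\pi(x)|,\\
    \label{eq:surrogate}
    L_h(\pi)=\mu_h(\pi_k)+\frac{1}{1-\gamma}\E_{x\sim d}\big[\bar A^h_\pi(x)\big].
\end{gather}
Each of $\mu_h$, $\bar A^h_\pi$ and $L_h$ is linear in $h$. The two moments are
$\mu=\mu_c$ and $\tilde\mu=\mu_{\tilde c}$, and we write $L_\mu=L_c$ and
$L_{\tilde\mu}=L_{\tilde c}$ for their surrogates.

\subsection{The Canary Update}

Given a \emph{cost limit} $\ell\in\mathbb R$ and a \emph{violation threshold}
$\varepsilon\in(0,1)$, put $\beta=\frac1\varepsilon-1$ and
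\begin{equation}
\label{eq:F}
    F(v,\tilde v)=\beta(\tilde v-v^2)-(\ell-v)^2
    =\beta\tilde v+2\ell v-\frac{v^2}{\varepsilon}-\ell^2 .
\end{equation}
The \emph{Cantelli constraint} function and its surrogate are\footnote{\citet{canary}
write $L_B=\beta L_{\tilde\mu}+2\ell L_\mu-L_\rho$. Their $L_\rho$ is
$L_\mu^2/\varepsilon+\ell^2$ with the square multiplied out, so the definitions
agree.}
\begin{equation}
\label{eq:B}
    B(\pi)=F\big(\mu(\pi),\tilde\mu(\pi)\big),\qquad
    L_B(\pi)=F\big(L_\mu(\pi),L_{\tilde\mu}(\pi)\big).
\end{equation}
By Cantelli's inequality, $B(\pi)\le0$ and $\mu(\pi)\le\ell$ together imply the
VaR constraint $\Prob(C(\tau)>\ell)\le\varepsilon$. Canary chooses $\pi_{k+1}$ to
maximize a reward surrogate over the policies that satisfy
\begin{equation}
\label{eq:update}
\boxed{\;L_B(\pi)\le0,\qquad L_\mu(\pi)\le\ell,\qquad \bar D_{KL}(\pi,\pi_k)\le\delta.\;}
\end{equation}

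\subsection{Pinsker's Inequality}

Probability measures $p$ and $q$ on a common space satisfy
$\|p-q\|_1\le\sqrt{2D_{KL}(p\,\|\,q)}$ \citep[Lemma~2.5]{tsybakov}. Hence, for
every bounded measurable $g$,
\begin{equation}
\label{eq:pinsker}
    \big|\E_p[g]-\E_q[g]\big|\le\|g\|_\infty\sqrt{2D_{KL}(p\,\|\,q)} .
\end{equation}

\section{Method}
\label{sec:method}

This section constructs the tangent cost and states the bounds it yields.
Appendix~\ref{app:proofs} contains the complete proofs.

\subsection{Tangent Cost Formulation}
\label{sec:tangent}

The function $F$ is concave, so it lies below its tangent plane at the surrogate
moments. Being affine in the two moments, that plane is the expected return of
one per-step cost plus a constant. Explicitly, fix a candidate policy $\pi$ and
define the \emph{tangent point} $m$, the \emph{tangent cost} $w$ and the offset
$b$ by
\begin{equation}
\label{eq:tangent-cost}
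    m=L_\mu(\pi),\qquad
    w=\beta\tilde c+2\Big(\ell-\frac m\varepsilon\Big)c,\qquad
    b=\frac{m^2}{\varepsilon}-\ell^2 .
\end{equation}
Once $\pi$ is fixed, $m$ is a number and $w$ is an ordinary per-step cost.
Completing the square gives (Appendix~\ref{app:tangent})
\begin{equation}
\label{eq:tangent}
\boxed{\;B(\pi)\le\mu_w(\pi)+b,\qquad L_B(\pi)=L_w(\pi)+b.\;}
\end{equation}
Thus $B$ exceeds its surrogate by no more than $\mu_w$ exceeds its own.

\begin{remark}[Choice of tangent point]
\label{rem:point}
The inequality in (\ref{eq:tangent}) holds for every real $m$, but the equality
in general reads $L_w(\pi)+b=L_B(\pi)+(L_\mu(\pi)-m)^2/\varepsilon$. The extra
term vanishes only at $m=L_\mu(\pi)$. In particular, it would remain if we
linearized at the current mean $\mu(\pi_k)$.
\end{remark}

\subsection{Worst-Case Violation Bounds}
\label{sec:bounds}

It remains to control the surrogate error of one cost. Throughout, let
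$K=\frac{\sqrt{2\delta}\,\gamma}{(1-\gamma)^2}$.

\begin{lemma}[Surrogate Error; \citealp{cpo}]
\label{lem:surrogate}
For every per-step cost $h$ and every policy $\pi$ in the trust region,
$|\mu_h(\pi)-L_h(\pi)|\le K\alpha^h_\pi$. The proof is in
Appendix~\ref{app:lemma}.
\end{lemma}

The choices $h=w$ and $h=c$ give the two halves of the theorem.

\begin{theorem}[Worst-Case Cantelli Violation; \citealp{canary}]
\label{th:main}
Every policy $\pi$ that satisfies (\ref{eq:update}), and in particular
$\pi=\pi_{k+1}$, obeys
\begin{equation}
\label{eq:main-B}
    B(\pi)\le K\alpha^w_\pi
    \le K\Big(\beta\alpha^{\tilde c}_\pi+2|\ell|\alpha^c_\pi
    +\frac{2\alpha^c_\pi}{\varepsilon}M\Big)
\end{equation}
and
\begin{equation}
\label{eq:main-mu}
    \mu(\pi)\le\ell+K\alpha^c_\pi ,
\end{equation}
where $M=|\mu(\pi_k)|+\alpha^c_\pi/(1-\gamma)$. The proof is in
Appendix~\ref{app:theorem}.
\end{theorem}

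The outer inequality of (\ref{eq:main-B}), together with (\ref{eq:main-mu}), is
exactly Theorem~4.1 of \citet{canary}, whose $\alpha^C_\pi$ and
$\alpha^{\tilde C}_\pi$ are our $\alpha^c_\pi$ and $\alpha^{\tilde c}_\pi$. The
middle term is a refinement, since it allows the advantages of the two moments to
cancel.

\subsection{Violation Probability}
\label{sec:probability}

Up to a constant, the return of the tangent cost is a multiple of a shifted
square of $C(\tau)$. The textbook proof of Cantelli's inequality applies Markov's
inequality to such a square, and doing so here bounds the tail of the updated
policy directly.

\begin{corollary}[Worst-Case VaR Violation]
\label{cor:var}
If $\pi$ satisfies (\ref{eq:update}) and $L_\mu(\pi)<\ell$, then
\[
    \Prob_{\tau\sim\pi}\big(C(\tau)>\ell\big)
    \le\varepsilon+\frac{\varepsilon(1-\varepsilon)\,K\alpha^w_\pi}{(\ell-L_\mu(\pi))^2}.
\]
The proof is in Appendix~\ref{app:corollary}.
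\end{corollary}

\section{Anatomy of the Simplification}
\label{sec:anatomy}

The proof in Appendix~A.5 of \citet{canary} splits $B-L_B$ into three errors and
bounds each in absolute value. Two of the bounds are quoted from CPO. For the
third, the error in the squared mean is written through advantages averaged over
the old and the new state distributions. A difference of squares is then
factored, one factor is bounded using CPO's estimate of the distance between
those distributions, and the other is bounded by a supremum.

Taking absolute values at the outset discards the sign of the quadratic term. We
keep that sign, and the third estimate is replaced by $(\mu(\pi)-m)^2\ge0$. The
linear terms that remain form one cost, so one surrogate error has to be bounded
instead of three. That bound is proved here in three displayed equations, and the
state distribution of the new policy never appears.

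\section{Conclusion}

We proved the worst-case violation theorem for Canary in two steps. First,
concavity reduced the Cantelli constraint to an expected cost with the same
surrogate value. Second, the Bellman equation and Pinsker's inequality bounded
the surrogate error of that cost.

\paragraph{Limitations.}
Like the original theorem, our statements concern exact advantages and moments,
bounded costs and $\gamma<1$. The factor $(1-\gamma)^{-2}$ is unchanged. The
tangent argument bounds $B-L_B$ from above only, which is the direction the
theorem asserts. Corollary~\ref{cor:var} can become vacuous as $L_\mu(\pi)$
approaches $\ell$.

\section*{Impact Statement}

This work makes an existing safety guarantee easier to verify. It does not change
the algorithm to which the guarantee applies.

\newpage
\appendix
\section{Method Proofs}
\label{app:proofs}

\subsection{Derivation of Equation \ref{eq:tangent}}
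\label{app:tangent}

Substituting $v^2=2mv-m^2+(v-m)^2$ into (\ref{eq:F}) gives
\[
    F(v,\tilde v)
    =\Big[\beta\tilde v+2\Big(\ell-\frac m\varepsilon\Big)v\Big]
    +b-\frac{(v-m)^2}{\varepsilon}.
\]
At $(\mu(\pi),\tilde\mu(\pi))$ the bracket equals $\mu_w(\pi)$ by linearity, and
dropping the square gives the inequality. At $(L_\mu(\pi),L_{\tilde\mu}(\pi))$
the bracket equals $L_w(\pi)$ and the square is zero, which gives the
equality.\qed

\subsection{Derivation of Lemma \ref{lem:surrogate}}
\label{app:lemma}

Let $u=V^h_\pi-V^h_{\pi_k}$, a bounded function, and let
$g(x,a)=\E[u(x')\mid x,a]$. Subtracting (\ref{eq:advantage}) from the Bellman
equation $V^h_\pi(x)=\E_{a\sim\pi}[h+\gamma V^h_\pi(x')\mid x]$ and rearranging
gives
\begin{equation}
\label{eq:bellman}
    u(x)=\bar A^h_\pi(x)+\gamma\,\E_{a\sim\pi}[g(x,a)].
\end{equation}
Hence $\|u\|_\infty\le\alpha^h_\pi+\gamma\|u\|_\infty$, and so
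$\|g\|_\infty\le\|u\|_\infty\le\alpha^h_\pi/(1-\gamma)$.

Let $p$ and $q$ be the laws of $(x,a)$ when $x\sim d$ and $a$ is drawn from $\pi$
and from $\pi_k$, respectively. Telescoping along a trajectory of $\pi_k$, with
absolute convergence because $u$ is bounded,
\[
    \mu_h(\pi)-\mu_h(\pi_k)=\E[u(x_0)]
    =\E_{\tau\sim\pi_k}\sum_{t\ge0}\gamma^t\big(u(x_t)-\gamma u(x_{t+1})\big)
    =\frac{\E_d[u]-\gamma\,\E_q[g]}{1-\gamma}.
\]
By (\ref{eq:bellman}), $\E_d[u]=\E_d[\bar A^h_\pi]+\gamma\,\E_p[g]$. Inserting
this and comparing with (\ref{eq:surrogate}),
\begin{equation}
\label{eq:error}
    \mu_h(\pi)-L_h(\pi)=\frac{\gamma}{1-\gamma}\big(\E_p[g]-\E_q[g]\big).
\end{equation}
Since $p$ and $q$ share the marginal $d$, we have
$D_{KL}(p\,\|\,q)=\bar D_{KL}(\pi,\pi_k)\le\delta$. By (\ref{eq:pinsker}), the
right side of (\ref{eq:error}) has absolute value at most
$\frac{\gamma}{1-\gamma}\cdot\frac{\alpha^h_\pi}{1-\gamma}\sqrt{2\delta}
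=K\alpha^h_\pi$.\qed

\subsection{Derivation of Theorem \ref{th:main}}
\label{app:theorem}

Lemma~\ref{lem:surrogate} with $h=c$, together with $L_\mu(\pi)\le\ell$, gives
(\ref{eq:main-mu}). The same lemma with $h=w$, together with (\ref{eq:tangent})
and $L_B(\pi)\le0$, gives
\begin{equation}
\label{eq:chain}
    B(\pi)\le\mu_w(\pi)+b\le L_w(\pi)+b+K\alpha^w_\pi
    =L_B(\pi)+K\alpha^w_\pi\le K\alpha^w_\pi .
\end{equation}
Finally, $|m|\le M$ by (\ref{eq:surrogate}), so linearity of the advantage yields
\[
    \alpha^w_\pi
    \le\beta\alpha^{\tilde c}_\pi+2\Big|\ell-\frac m\varepsilon\Big|\alpha^c_\pi
    \le\beta\alpha^{\tilde c}_\pi+2|\ell|\alpha^c_\pi
    +\frac{2\alpha^c_\pi}{\varepsilon}M ,
\]
which completes (\ref{eq:main-B}).\qed

\subsection{Proof of Corollary \ref{cor:var}}
\label{app:corollary}

Put $\lambda=\ell-m>0$ and $W=C(\tau)-m$. By (\ref{eq:tangent-cost}),
\[
    \Phi:=\sum_{t\ge0}\gamma^tw_t+b
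    =\frac{(C(\tau)-m)^2}{\varepsilon}-(C(\tau)-\ell)^2
    =\beta W^2+2\lambda W-\lambda^2,
\]
and by (\ref{eq:chain}), $\E_{\tau\sim\pi}[\Phi]=\mu_w(\pi)+b\le K\alpha^w_\pi$.
Since $\varepsilon\beta=1-\varepsilon$,
\[
    \varepsilon\lambda^2+\varepsilon(1-\varepsilon)\Phi
    =\big((1-\varepsilon)W+\varepsilon\lambda\big)^2 .
\]
The right side is non-negative, and it exceeds $\lambda^2$ on the event
$\{C(\tau)>\ell\}=\{W>\lambda\}$. Taking expectations gives
$\lambda^2\,\Prob(C(\tau)>\ell)\le\varepsilon\lambda^2
+\varepsilon(1-\varepsilon)K\alpha^w_\pi$, and dividing by $\lambda^2$ proves the
claim.\qed

\end{document}
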